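\documentclass[10pt, a4paper, oneside]{amsart}
\usepackage[left=3cm, right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The distance from a neural network to the nearest Gaussian mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

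\begin{document}

\begin{abstract}
Asao, Sakamoto and Takagi showed that a random fully-connected network converges to a centered Gaussian mixture when only the width $n$ of its last hidden layer grows. We study how accurate an approximation by such a mixture can be. For ReLU networks with uniform weights and one input, the limiting mixture is at total variation distance $\Theta(1/n)$, whereas the nearest mixtures are at distance $e^{-\Theta(n)}$. For bounded activations, comparable widths and several inputs, the distance is exponentially small if the fourth cumulant lies strictly inside the cone of sums of squares, and is $\Theta(1/n)$ if it lies strictly outside. Examples show that widening an earlier layer can raise the distance from $e^{-\Theta(n)}$ to $\Theta(1/n)$, and that four outputs can be at distance $\Theta(1/n)$ while all their three-dimensional projections are exponentially close.
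\end{abstract}

\maketitle

\section{Introduction}

A neural network with random weights is approximately Gaussian when all of its hidden layers are wide. Asao, Sakamoto and Takagi \cite{AST22} showed that one wide layer already has a similar effect. If only the width $n$ of the last hidden layer tends to infinity, the output converges to a \textit{centered Gaussian mixture}, that is, a centered normal law with random variance. Their weights need not be Gaussian, and their experiments use ReLU networks with uniform weights.

In the present paper, we ask how far this theorem can be improved. Let $\Delta(S)$ be the total variation distance from the output $S$ to the set of \textit{all} centered Gaussian mixtures. No approximation by such a mixture can be more accurate than $\Delta(S)$, however the mixing law is chosen. If the output weights are Gaussian, then $\Delta(S)=0$. If the weights are uniform, then $S$ has bounded support and is not a Gaussian mixture, and the central limit theorem suggests that $\Delta(S)$ is of order $1/n$. This guess is correct for some networks, but it is far off for the model of \cite{AST22}. Our main theorem is stated informally below; the precise versions, for a larger class of weights, are Theorems \ref{thm:relu} and \ref{thm:bounded}.

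\begin{theorem}\label{thm:intro}
Consider a network with independent, centered, uniformly distributed weights and hidden biases, whose last hidden layer has width $n$.
\begin{itemize}
\item[(1)] Suppose that the activation is ReLU, the other widths are fixed, and the output $S$ at one input is not identically zero. Then $\Delta(S)=e^{-\Theta(n)}$, whereas the distance from $S$ to its limit is $\Theta(1/n)$.
\item[(2)] Suppose that the activation is bounded and measurable, all hidden widths are comparable to $n$, and $S$ is the vector of outputs at finitely many inputs with non-degenerate kernels. Regard $n$ times the fourth cumulant of $S$ as a quartic form. If it stays strictly inside the cone of sums of squares, then $\Delta(S)=e^{-\Theta(n)}$. If it stays strictly outside, then $\Delta(S)=\Theta(1/n)$.
\end{itemize}
\end{theorem}

We make three remarks on this result.
\begin{enumerate}
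\item The upper bound in (1) holds with absolute constants, whatever the depth, the other widths and the input are. The approximating mixture necessarily depends on $n$.
\item In the second case of (2), the best mixture is no more accurate, up to a constant factor, than a single normal law. Thus one cumulant decides whether mixing gains nothing or removes the finite-width corrections of all orders.
\item For one input, the criterion in (2) is a threshold for the covariance $\Cov(Y_1^2,Y_2^2)$ measured in \cite{AST22}. It can be crossed by changing the width of an earlier layer alone.
\end{enumerate}

Section \ref{sec:related} discusses earlier work. In Section \ref{sec:main} we prove the main theorems, and in Section \ref{sec:examples} we work out three examples. The analytic lemmas are proved in the supplemental material, Section \ref{sec:supp}.

\section{Related works}\label{sec:related}

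The Gaussian limit of wide networks goes back to Neal \cite{Neal96}; see \cite{Matthews18} for deep networks and \cite{Hanin23} for general weights. The mixture limit of \cite{AST22} rests on the central limit theorem for exchangeable sequences \cite{BCRT58} and comes without a rate. For Gaussian weights, the optimal rate of normal approximation in total variation is $1/n$ \cite{FHMNP25,CP25}. For general weights and Lipschitz activations, Celli \cite{Celli26a} obtains the rate $n^{-1/2}$ in the convex distance. Edgeworth expansions give higher polynomial accuracy with signed measures: the error is $O(n^{-2})$ in \cite{NO26}, and of exact order $n^{-k}$ for each fixed $k$ in \cite{Celli26b}. Both papers use Gaussian output weights, so that the network is exactly a mixture. Adams et al.\ \cite{APLL26} approximate networks in Wasserstein distance by mixtures with arbitrary means, which are dense among all laws with finite variance. We know of no earlier exponential upper bound for $\Delta$ with bounded weights, even for sums of i.i.d.\ variables.

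Several ideas come from elsewhere. Measuring the distance from a convolution power to a whole class of laws is familiar from approximation by infinitely divisible laws \cite{AZ88}. It is well known that the moments of centered Gaussian mixtures are sums of powers of quadratic forms \cite{BCMO23}; our lower bound is a stable version of the resulting constraint on the fourth cumulant. The upper bound builds a positive mixing density by the saddle point method. This use of the method is borrowed from the study of polynomials whose high powers have non-negative coefficients; see \cite{MS19} and the work of De Angelis and of Bergweiler, Eremenko and Sokal cited there. Our last example uses results of Hilbert \cite{Hilbert88} and of Choi and Lam \cite{CL77}.

\section{Main result}\label{sec:main}

After a short preliminary in subsection \ref{sub:prelim}, we prove an approximation theorem for a general class of random vectors in subsection \ref{sub:regular}. We apply it to networks in subsection \ref{sub:nn}.

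We write $P_S$ for the law of $S$ and $\phi_S=\widehat{P_S}$ for its characteristic function. The norm $\|\nu\|$ of a complex measure is its total variation, and $\tv(S,Q):=\frac12\|P_S-Q\|$. The letters $c,C$ denote positive constants which may change from line to line.

\subsection{Gaussian mixtures and sums of squares}\label{sub:prelim}

\begin{definition}\
\begin{itemize}
\item[(1)] A \textit{centered Gaussian mixture} on $\bR^m$ is a law with characteristic function $\bE[e^{-t^TVt/2}]$, where $V$ is a random positive semidefinite matrix.
\item[(2)] We put $\Delta(S):=\inf_Q\tv(S,Q)$, where $Q$ runs over all centered Gaussian mixtures.
\item[(3)] The \textit{fourth cumulant} of a centered random vector $S$ is the quartic form
\[
\kappa_4(S)(t):=\bE[\ip{t}{S}^4]-3\bE[\ip{t}{S}^2]^2 .
\]
For $m=1$ we identify it with its value at $t=1$.
\item[(4)] We denote by $\cS$ the cone of sums of squares of real quadratic forms on $\bR^m$.
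\end{itemize}
\end{definition}

Note that $\Delta(TS)\le\Delta(S)$ for every linear map $T$. Put $q(t):=(t_it_j)_{i\le j}\in\bR^N$, where $N=m(m+1)/2$, so that $|q(t)|\le|t|^2$. Every quartic form can be written as $q^THq$ with $H$ symmetric, and it belongs to $\cS$ if and only if one can take $H\succeq0$. The form $|t|^4$ is represented by a diagonal matrix $H\succeq I$.

\begin{lemma}\label{lem:cone}
If $H\succeq0$, then $\|H\|\le C\max_{|t|=1}q(t)^THq(t)$. The cone $\cS$ is closed, and $|t|^4$ is an interior point of it.
\end{lemma}
\begin{proof}
The average of $qq^T$ over the unit sphere is positive definite. Averaging $q^THq$ thus gives the first claim, and closedness follows by compactness. The last claim holds because the surjective linear map $H\mapsto q^THq$ is open.
\end{proof}

The next lemma limits the accuracy that is possible with bounded weights.

\begin{lemma}\label{lem:explower}
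Let $S$ be real-valued with $\bE[S^2]\ge1/B$, $\bE[S^4]\le B$ and $|S|\le B\sqrt n$. Then $\Delta(S)\ge e^{-Cn}$, where $C$ depends only on $B$.
\end{lemma}
\begin{proof}
By the Paley--Zygmund inequality, $\bP(|S|>s)\ge p$ for some $s,p>0$ depending on $B$. Let $Q$ be the law of $\sqrt VG$, where $G$ is standard normal and independent of $V$. We may assume $\tv(S,Q)\le p/2$. With $v:=ps^2/4$, Chebyshev's inequality gives
\[
p/2\le\bP(\sqrt V|G|>s)\le\bP(V\ge v)+p/4 .
\]
Hence $\tv(S,Q)\ge\bP(\sqrt V|G|>B\sqrt n)\ge\frac p4\,\bP(|G|>B\sqrt{n/v})\ge e^{-Cn}$.
\end{proof}

\subsection{The approximation theorem for regular random vectors}\label{sub:regular}

The following definition isolates the two properties of a normalized sum that we need.

\begin{definition}
Let $0<a<1$ and $n\in\bN$. A random vector $S$ in $\bR^m$ with $\bE[|S|^2]\le1/a$ is \textit{$(n,a)$-regular} if the following hold.
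\begin{itemize}
\item[(R1)] There is an even holomorphic function $\Lambda$ on $\{u\in\bC^m\mid |u|<a\}$, real at real points, with $|\Lambda|\le1/a$ and
\[
\Lambda(u)=-\tfrac12u^T\Sigma u+\tfrac1{24}\kappa(u)+O(|u|^6),
\]
where $\Sigma\succeq aI$ and $\kappa$ is a quartic form, such that
\[
|\phi_S(t)-e^{n\Lambda(t/\sqrt n)}|\le e^{-an}/a\qquad(t\in\bR^m,\ |t|<a\sqrt n).
\]
\item[(R2)] There is a measure $0\le P'\le P_S$ of mass at least $1-e^{-an}/a$ such that $|\widehat{P'}(t)|\le(1+a|t|^2/n)^{-an}$ for all $t\in\bR^m$.
\end{itemize}
\end{definition}

Both conditions become weaker as $a$ decreases. Our main tool says that every strictly convex analytic germ is a scaled cumulant generating function, up to an exponentially small error. It is proved in subsection \ref{sub:saddle}.

\begin{proposition}\label{prop:saddle}
Let $N\in\bN$ and $r,M,a,\eta>0$. Let $F$ be holomorphic on $\{z\in\bC^N\mid|z|<r\}$ and real at real points, with
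\[
|F|\le M,\qquad F(0)=0,\qquad\nabla F(0)=0,\qquad\nabla^2F(0)\succeq aI .
\]
Then for each $n\ge n_0$ there is a probability measure $\mu$ on $\{v\in\bR^N\mid|v|\le\eta\}$ such that
\[
\Bigl|e^{-nF(s)}\int e^{n\ip sv}\,d\mu(v)-1\Bigr|\le e^{-cn}\qquad(s\in\bR^N,\ |s|\le\tau).
\]
Here $n_0,c,\tau>0$ depend only on $N,r,M,a,\eta$.
\end{proposition}

\begin{theorem}\label{thm:regular}
Let $S$ be $(n,a)$-regular and $\delta>0$. There are $c,C,n_0>0$, depending only on $a,m,\delta$, such that the following hold for $n\ge n_0$.
\begin{itemize}
\item[(1)] $\Delta(S)\le\tv(S,N(0,\Sigma))\le C/n$.
\item[(2)] If $\kappa-\delta|t|^4\in\cS$, then $\tv(S,Q)\le Ce^{-cn}$ for some centered Gaussian mixture $Q$ having a density.
\item[(3)] If $\kappa+\delta|t|^4\notin\cS$, then $\Delta(S)\ge c/n$.
\end{itemize}
\end{theorem}
\begin{proof}
Claim (1) follows by applying Lemma \ref{lem:smooth} to the function $f_\Lambda$ of Lemma \ref{lem:cutoff}.

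Let us prove claim (2). By assumption and Lemma \ref{lem:cone}, we have $\kappa=q^THq$ with $\delta I\preceq H\preceq CI$. The Taylor coefficients $c_\alpha$ of $\Lambda$ are real, vanish for odd $|\alpha|$, and satisfy $|c_\alpha|\le C^{|\alpha|}$. For each $\alpha$ of even order, choose a multi-index $\beta(\alpha)$ of order $|\alpha|/2$ with $u^\alpha=q(u)^{\beta(\alpha)}$, and put
\[
F(z):=\tfrac1{24}z^THz+\sum_{|\alpha|\ge6,\ |\alpha|\text{ even}}c_\alpha z^{\beta(\alpha)} .
\]
On a sufficiently small ball, $F$ satisfies the assumptions of Proposition \ref{prop:saddle}, with constants depending only on $a,m,\delta$. Moreover,
\[
n\Lambda(t/\sqrt n)=-\tfrac12t^T\Sigma t+nF(q(t)/n).
\]
Take the measure $\mu$ for $\eta=a/4$, let $v$ have law $\mu$, and define a random symmetric matrix $V$ by
\[
t^TVt=t^T\Sigma t-2\ip{q(t)}{v}.
\]
Then $\frac a2I\preceq V\preceq CI$. For $|t|\le c\sqrt n$ we obtain
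\[
\bE[e^{-t^TVt/2}]=e^{-t^T\Sigma t/2}\int e^{n\ip{q(t)/n}{v}}\,d\mu(v)=e^{n\Lambda(t/\sqrt n)}\bigl(1+O(e^{-cn})\bigr).
\]
Hence the density of this mixture satisfies the assumptions of Lemma \ref{lem:smooth}, and claim (2) follows.

Let us prove claim (3). Let $Q$ be any centered Gaussian mixture, with random covariance $V$. Put $W:=V-\Sigma$ and $\varepsilon:=\tv(S,Q)+n^{-2}$. For $|t|=1$, put $T:=t^TWt/2$. Comparing characteristic functions at $\sqrt j\,t$ and using (R1), we get
\[
\bE[e^{-jT}]=1+\frac{j^2\kappa(t)}{24n}+O(\varepsilon)\qquad(j=0,\dots,4).
\]
The second and fourth differences in $j$ give
\begin{equation}\label{eq:diff}
\bE[(1-e^{-T})^2]=\frac{\kappa(t)}{12n}+O(\varepsilon),\qquad\bE[(1-e^{-T})^4]=O(\varepsilon).
\end{equation}
We have $|1-e^{-T}|\ge\frac12\min(|T|,1)$. Also $\|W\|\le C\max|t^TWt|$, where the maximum is over the finitely many unit vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i\ne j$. Thus $R:=\min(\|W\|,1)$ satisfies
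\[
\bE[R^2]\le C(\varepsilon+1/n),\qquad\bE[R^4]\le C\varepsilon,\qquad\bE[R^3]\le C\sqrt{\varepsilon(\varepsilon+1/n)},
\]
the last bound by the Cauchy--Schwarz inequality. The event $\{\|W\|>1\}$ has probability $O(\varepsilon)$. By the Cauchy--Schwarz inequality again, it contributes $O(\varepsilon)$ to the first expectation in \eqref{eq:diff}. On its complement, $(1-e^{-T})^2=T^2+O(R^3)$. Therefore
\[
\kappa(t)=3n\,\bE\bigl[(t^TWt)^2\,1_{\{\|W\|\le1\}}\bigr]+O(n\varepsilon+\sqrt{n\varepsilon})
\]
uniformly in $|t|=1$. The first term on the right belongs to the closed convex cone $\cS$. Since $|t|^4$ is an interior point of $\cS$ and $\kappa+\delta|t|^4\notin\cS$, we must have $n\varepsilon\ge c$. This proves claim (3).
\end{proof}

\begin{definition}
A real random variable $w$ is \textit{admissible} if it is symmetric, $\bE[w^2]=1$, $\bE[e^{\gamma w^2}]<\infty$ for some $\gamma>0$, and its law dominates a positive multiple of Lebesgue measure on some interval.
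\end{definition}

The uniform law on $[-\sqrt3,\sqrt3]$ is admissible, with $\bE[w^4]=9/5$. From now on we fix an admissible $w$, and all constants may depend on its law.

\begin{lemma}\label{lem:R2}
Let $w_1,\dots,w_n$ be independent copies of $w$, independent of the random vectors $X_1,\dots,X_n$ in $\bR^m$. Suppose that $\sum_{i:|X_i|\le B}X_iX_i^T\succeq nI/B$ with probability at least $1-Be^{-n/B}$. Then $n^{-1/2}\sum_iw_iX_i$ satisfies (R2), with $a$ depending only on $B$ and $m$.
\end{lemma}
\begin{proof}
We can generate each $w_i$ by tossing a coin with success probability $p>0$ so that, on success, $w_i$ is uniform on a fixed interval of length $2h$. Let $J$ be the set of successful indices with $|X_i|\le B$. By Hoeffding's inequality for each matrix entry,
\[
\sum_{i\in J}X_iX_i^T\succeq\frac{pn}{2B}I
\]
with probability at least $1-Ce^{-cn}$. Let $P'$ be the law of the sum restricted to this event. We use the inequalities $(\sin y/y)^2\le(1+y^2/3)^{-1}$ and $1+\lambda y\ge(1+y)^\lambda$, the latter for $y\ge0$ and $0\le\lambda\le1$. Given the coins and the $X_i$, the squared modulus of the characteristic function at $t=\sqrt n\,u\ne0$ is at most
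\[
\prod_{i\in J}\Bigl(1+\frac{h^2\ip u{X_i}^2}3\Bigr)^{-1}\le\Bigl(1+\frac{h^2B^2|u|^2}3\Bigr)^{-\sum_{i\in J}\ip u{X_i}^2/(B^2|u|^2)} .
\]
On our event the exponent is at most $-pn/(2B^3)$, which proves the lemma.
\end{proof}

\begin{corollary}\label{cor:iid}
Let $X$ be independent of $w$, with $\bE[e^{|X|^2/B}]\le B$ and $\bE[XX^T]\succeq I/B$. Let $S_n:=n^{-1/2}\sum_{i=1}^nY_i$, where the $Y_i$ are independent copies of $Y:=wX$. Then $S_n$ is $(n,a)$-regular with $\Sigma=\bE[XX^T]$ and $\kappa=\kappa_4(Y)$, where $a$ depends only on $B$ and $m$. In particular, Theorem \ref{thm:regular} applies to $S_n$.
\end{corollary}
\begin{proof}
Since $|Y|\le(w^2+|X|^2)/2$, we have $\bE[e^{c|Y|}]\le C$. Hence $|\phi_Y-1|\le1/2$ on a fixed complex ball, and (R1) holds with $\Lambda=\log\phi_Y$. For some $B'$ depending on $B$, we have $\bE[XX^T1_{\{|X|\le B'\}}]\succeq I/(2B)$. Thus (R2) follows from Hoeffding's inequality and Lemma \ref{lem:R2}.
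\end{proof}

In dimension one we can also settle the case $\kappa_4(Y)=0$.

\begin{proposition}\label{prop:onedim}
In Corollary \ref{cor:iid}, suppose that $m=1$, that $Y$ is not Gaussian, and that $\kappa_4(Y)\le0$. Let $2j\ge4$ be the smallest order above two of a non-zero cumulant of $Y$. Then $\Delta(S_n)\ge cn^{1-j}$ for large $n$.
\end{proposition}
\begin{proof}
We may assume $\bE[Y^2]=1$. For fixed $s\ge0$,
\[
e^s\phi_{S_n}(\sqrt{2s})=1+\gamma s^jn^{1-j}+O(n^{-j}),
\]
where $\gamma\ne0$, and $\gamma<0$ if $j=2$. Take real numbers $c_0,\dots,c_j$ and put $\mu_l:=\sum_rc_rr^l$. Since the Vandermonde matrix is invertible, we can prescribe $\mu_0,\dots,\mu_j$. We take $\mu_1=1$, also $\mu_{j-1}=-\gamma$ if $j\ge3$, and all others zero. For a mixture $Q$ with random variance $V$, expanding the square gives
\[
0\le\bE\Bigl[\Bigl(\sum_rc_re^{r(1-V)}\Bigr)^2\Bigr]=n^{1-j}\gamma\sum_{l=1}^{j-1}\binom jl\mu_l\mu_{j-l}+O\bigl(n^{-j}+\tv(S_n,Q)\bigr).
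\]
The coefficient of $n^{1-j}$ is negative, and the statement follows.
\end{proof}

\subsection{Approximation theorems for neural networks}\label{sub:nn}

\subsubsection*{\bf Settings}
We consider a network with $L\ge1$ hidden layers of widths $d_1,\dots,d_L$ and a measurable activation $\sigma$, and we put $n:=d_L$. All weights $w^{(\ell)}_{i,j},w_i^{(L)}$ and biases $b_j^{(\ell)}$ are independent copies of $w$. The numbers $\beta_\ell\ge0$ set the size of the biases.

We evaluate the network at $m$ inputs in $\bR^{d_0}$ simultaneously. Let $X_i^{(0)}\in\bR^m$ list the $i$-th coordinates of the inputs, and define
\[
X_j^{(\ell+1)}:=\sigma\Bigl(\frac1{\sqrt{d_\ell}}\sum_{i=1}^{d_\ell}w^{(\ell)}_{i,j}X_i^{(\ell)}+\beta_\ell b_j^{(\ell)}\Bigr)\qquad(0\le\ell<L).
\]
Here $\sigma$ acts on each coordinate, and the bias is added to each coordinate. As in \cite{AST22}, the output has no bias:
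\[
S:=\frac1{\sqrt n}\sum_{i=1}^nY_i,\qquad Y_i:=w_i^{(L)}X_i^{(L)} .
\]
We denote by $\cF_\ell$ the $\sigma$-field generated by the first $\ell$ hidden layers.

\begin{theorem}[ReLU networks]\label{thm:relu}
Let $\sigma(x)=\max(x,0)$ and $m=1$, and suppose that $\bE[w^4]>\sqrt{3/2}$.
\begin{itemize}
\item[(1)] There are $c,C>0$, depending only on the law of $w$, such that $\Delta(S)\le Ce^{-cn}$ for all depths, widths, inputs and $\beta_\ell$.
\item[(2)] Fix everything except $n$, and suppose that $S$ is not identically zero. Let $Q_\infty$ be its limit law as $n\to\infty$. Then $\tv(S,Q_\infty)=\Theta(1/n)$. If $w$ is bounded, then also $\Delta(S)\ge e^{-C'n}$ for some $C'$ independent of $n$.
\end{itemize}
If $\bE[w^4]\le\sqrt{3/2}$, then claim (1) is false.
\end{theorem}
\begin{proof}
Put $k:=\bE[w^4]$ and condition on $\cF_{L-1}$. The pre-activations of the last hidden layer are then independent copies of $\sqrt{2V}z$, where
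\[
V:=\bE[Y_1^2\mid\cF_{L-1}],\qquad z=\sum_ia_iw_i,\qquad\sum_ia_i^2=1 .
\]
If $V=0$, then $S=0$. Otherwise $S/\sqrt V$ is a normalized sum of independent copies of $wX$, where $X:=\sqrt2\max(z,0)$. The variable $z$ is symmetric and subgaussian uniformly in $(a_i)$, and
\[
\bE[z^4]=3+(k-3)\sum_ia_i^4\ge\min(k,3).
\]
Hence $\bE[X^2]=1$ and
\begin{equation}\label{eq:relu}
\kappa_4(wX)=2k\,\bE[z^4]-3\ge2k\min(k,3)-3>0 .
\end{equation}
By Corollary \ref{cor:iid}, the conditional law of $S$ is within $Ce^{-cn}$ of a centered Gaussian mixture with a density, and within $C/n$ of $N(0,V)$. The constants depend only on $w$, and small $n$ are covered by enlarging $C$.

To choose the mixture measurably, let $Q_0$ be the point mass at $0$, and let $Q_1,Q_2,\dots$ be $L^1$-dense among the centered Gaussian mixtures with a density. Let $J$ be the first index for which $Q_J$ is within $2Ce^{-cn}$ of the conditional law. Then $\sum_j\bP(J=j)Q_j$ is a centered Gaussian mixture within $2Ce^{-cn}$ of $P_S$. This proves claim (1).

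Averaging the normal approximations shows that $Q_\infty$ is the mixture with variance $V$ and that $\tv(S,Q_\infty)\le C/n$. Taylor's formula gives $n|\bE[e^{iS}\mid\cF_{L-1}]-e^{-V/2}|\le CV^2$, which is integrable. By dominated convergence,
\[
n\bigl(\phi_S(1)-\widehat{Q_\infty}(1)\bigr)\longrightarrow\tfrac1{24}\bE\bigl[\kappa_4(wX)V^2e^{-V/2}\bigr]>0,
\]
where $\kappa_4(wX)$ is the conditional quantity in \eqref{eq:relu}. Thus $\tv(S,Q_\infty)=\Theta(1/n)$. If $w$ is bounded, then so is $Y_1$, and Lemma \ref{lem:explower} applies. This proves claim (2).

Finally, let $k\le\sqrt{3/2}$, and take $L=d_0=1$, input $1$ and no bias. Then $\kappa_4(wX)=2k^2-3\le0$, and $wX$ is not Gaussian because it has an atom. Proposition \ref{prop:onedim} gives a polynomial lower bound for $\Delta(S)$.
\end{proof}

In the proof above, the conditional fourth cumulant was always positive. In general it can be negative, and it then competes with the fluctuations of the earlier layers. To state the result, we define the kernels
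\[
K_1:=\bE\bigl[X_1^{(1)}(X_1^{(1)})^T\bigr],\qquad K_{\ell+1}:=\bE\bigl[\sigma(G_\ell+\beta_\ell b)\,\sigma(G_\ell+\beta_\ell b)^T\bigr],
\]
where $G_\ell\sim N(0,K_\ell)$ and $b$ is an independent copy of $w$.

\begin{theorem}[Bounded activations]\label{thm:bounded}
Fix $L$, the inputs, the $\beta_\ell$ and a bounded measurable $\sigma$, and suppose that $K_1,\dots,K_L$ are positive definite. For any $A\ge1$ and $\delta>0$, there are $c,C,n_0>0$ such that the following hold whenever $n\ge n_0$ and $n/A\le d_1,\dots,d_{L-1}\le An$.
\begin{itemize}
\item[(1)] If $n\kappa_4(S)-\delta|t|^4\in\cS$, then $\Delta(S)\le Ce^{-cn}$.
\item[(2)] If $n\kappa_4(S)+\delta|t|^4\notin\cS$, then $c/n\le\Delta(S)\le C/n$.
\item[(3)] If $w$ is bounded, then $\Delta(S)\ge e^{-Cn}$.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition \ref{prop:deep} in the supplemental material, $S$ is $(n,a)$-regular for a fixed $a$, with $\kappa=n\kappa_4(S)+o(1)$ and $\Cov(S)=K_L+o(1)$. Since $|t|^4$ is an interior point of $\cS$, claims (1) and (2) follow from Theorem \ref{thm:regular} with $\delta/2$. Claim (3) is Lemma \ref{lem:explower} for the first coordinate of $S$.
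\end{proof}

\begin{remark}
For $m=1$, expanding $\bE[S^4]$ gives
\begin{equation}\label{eq:cov}
n\kappa_4(S)=\kappa_4(Y_1)+3(n-1)\Cov(Y_1^2,Y_2^2).
\end{equation}
In \cite{AST22}, the vanishing of this covariance characterizes normality of the limit. Here its size, compared with $-\kappa_4(Y_1)/(3n)$, decides the rate.
\end{remark}

\begin{remark}
We do not determine the constant in the exponent. Apart from Proposition \ref{prop:onedim}, we leave open the rate when the cumulant approaches the boundary of $\cS$. Theorem \ref{thm:bounded} makes no claim when $L\ge2$ and an earlier width stays fixed.
\end{remark}

\section{Examples}\label{sec:examples}

In this section, $w$ is uniform on $[-\sqrt3,\sqrt3]$ and there are no biases.

\subsection{ReLU at four inputs}
Since $9/5>\sqrt{3/2}$, Theorem \ref{thm:relu} covers uniform weights. We show that it cannot be extended to arbitrary finite sets of inputs. Take $L=1$, $d_0=2$ and the inputs $\pm e_1,\pm e_2$. The four coordinates of $X_1^{(1)}$ are linearly independent random variables. Their sum is proportional to $U_1+U_2$, where $U_1,U_2$ are independent and uniform on $[0,1]$. Hence $\kappa_4(Y_1)(1,1,1,1)$ is a positive multiple of
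\[
\frac95\,\bE[(U_1+U_2)^4]-3\,\bE[(U_1+U_2)^2]^2=\frac95\cdot\frac{31}{15}-3\Bigl(\frac76\Bigr)^2=-\frac{109}{300}.
\]
By Corollary \ref{cor:iid}, we have $\Delta(S)=\Theta(1/n)$.

\subsection{Widening the first layer}
Take $L=2$, $d_0=m=1$, the activation $\sigma(x)=\sqrt2\sin x$ and the input $\pi/\sqrt3$. Put
\[
\theta:=\frac3{10}-\frac{12}5e^{-2}+3e^{-4}-\frac9{10}e^{-8}=0.0298\ldots,\qquad\lambda_*:=\frac{6e^{-4}}\theta=3.68\ldots
\]

\begin{proposition}
Suppose that $d_2=n$ and $d_1/n\to\lambda\in(0,\infty)$. Then $\Delta(S)=e^{-\Theta(n)}$ if $\lambda<\lambda_*$, and $\Delta(S)=\Theta(1/n)$ if $\lambda>\lambda_*$.
\end{proposition}
\begin{proof}
The first pre-activations are uniform on $[-\pi,\pi]$. Hence $K:=d_1^{-1}\sum_i(X_i^{(1)})^2$ is an average of bounded i.i.d.\ variables with mean $1$ and variance $1/2$. For fixed $t$, a pre-activation $z$ of the second layer satisfies
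\[
\bE[\cos tz\mid\cF_1]=\prod_i\phi_w\bigl(tX_i^{(1)}/\sqrt{d_1}\bigr)=e^{-t^2K/2}+O(1/d_1),
\]
with a deterministic bound on the error. We have $\sigma(z)^2=1-\cos2z$ and $\sigma(z)^4=\frac32-2\cos2z+\frac12\cos4z$. Therefore
\begin{align*}
\kappa_4(Y_1)&\longrightarrow\tfrac95\bigl(\tfrac32-2e^{-2}+\tfrac12e^{-8}\bigr)-3(1-e^{-2})^2=-\theta,\\
d_1\Cov(Y_1^2,Y_2^2)&=d_1\mathrm{Var}\bigl(e^{-2K}+O(1/d_1)\bigr)\longrightarrow(2e^{-2})^2\cdot\tfrac12=2e^{-4}.
\end{align*}
By \eqref{eq:cov}, $n\kappa_4(S)\to-\theta+6e^{-4}/\lambda$. Since $K_1=1$ and $K_2=1-e^{-2}$, Theorem \ref{thm:bounded} applies.
\end{proof}

Thus the network with widths $(3n,n)$ is exponentially close to a centered Gaussian mixture, while the wider network with widths $(4n,n)$ is at distance at least $c/n$ from all of them.

\subsection{An obstruction invisible in three dimensions}
Hilbert \cite{Hilbert88} proved that every non-negative quartic form in at most three variables is a sum of squares. For $m\le3$, our criterion is therefore just positivity of the fourth cumulant. For $m=4$, positivity does not suffice.

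\begin{proposition}
There are a polynomial activation and four inputs, with $L=d_0=1$, such that $\Delta(S)=\Theta(1/n)$, but $\Delta(TS)$ is exponentially small in $n$ for every linear map $T$ of rank at most three.
\end{proposition}
\begin{proof}
Let $X\in\bR^4$ equal $0$, $(\sqrt6,0,0,0)$ and $(1,\epsilon_1,\epsilon_2,\epsilon_3)$ with probabilities $\frac15,\frac15,\frac35$. In the last case, the pattern $\epsilon\in\{\pm1\}^3$ has conditional probability $(1-\frac23\epsilon_1\epsilon_2\epsilon_3)/8$. For $t=(t_0,\dots,t_3)$, put $\rho:=t_1^2+t_2^2+t_3^2$ and $P:=t_1^2t_2^2+t_2^2t_3^2+t_3^2t_1^2$. Then
\[
\bE[\ip tX^2]=\tfrac35(3t_0^2+\rho),\qquad\bE[\ip tX^4]=\tfrac35\bigl(13t_0^4+6t_0^2\rho+\rho^2+4P-16t_0t_1t_2t_3\bigr),
\]
and hence
\[
\kappa_4(wX)=\tfrac{108}{25}\bigl(t_0^4+P-4t_0t_1t_2t_3\bigr).
\]
This is a multiple of the form of Choi and Lam \cite{CL77}. It is non-negative by the inequality of arithmetic and geometric means. In a representation as a sum of squares, no quadratic form could contain $t_i^2$ with $i\ge1$, and then none could contain $t_0t_i$. The monomial $t_0t_1t_2t_3$ could not occur, so the form is not in $\cS$.

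Let $X'$ be obtained by independently replacing $X$ with $0$ with a small probability $\gamma>0$. Then
\[
\kappa_4(wX')=(1-\gamma)\bigl(\kappa_4(wX)+3\gamma\,\bE[\ip tX^2]^2\bigr)
\]
is positive definite and lies outside the closed cone $\cS$. These two properties, and non-degeneracy of the covariance, persist under small changes of the moments of $X'$.

Write $X'=(\psi_0(U),\dots,\psi_3(U))$ with step functions $\psi_j$, where $U:=|w^{(0)}_{1,1}|/\sqrt3$ is uniform on $[0,1]$. Take the inputs $M^j/\sqrt3$ for $0\le j\le3$. Put $\sigma(z):=\psi_j(|z|/M^j)$ for $M^{j-1}<|z|\le M^j$, and $\sigma:=0$ elsewhere. Then $|\sigma|\le\sqrt6$, and $X_1^{(1)}=X'$ whenever $U>1/M$. So $X_1^{(1)}$ has the three properties for large $M$. It keeps them, and remains bounded, if we replace $\sigma$ by a polynomial sufficiently close to it in $L^4[-M^3,M^3]$.

Corollary \ref{cor:iid} now gives $\Delta(S)=\Theta(1/n)$. For the other statement, we may assume that $T$ maps onto $\bR^j$ with $1\le j\le3$. The form $\kappa_4(TY_1)(t)=\kappa_4(Y_1)(T^Tt)$ is positive definite. By Hilbert's theorem, it is a sum of squares even after subtracting a small multiple of $|t|^4$. Corollary \ref{cor:iid} for $TX_1^{(1)}$ completes the proof.
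\end{proof}

\section{Supplemental Material}\label{sec:supp}

\subsection{Construction of the mixing measure}\label{sub:saddle}

We prove Proposition \ref{prop:saddle}. The idea is to invert $e^{nF}$ along a short piece of the imaginary space, to show that the result is positive near the origin, and to discard the rest.

Choose $h>0$ so small that $3\sqrt Nh<r/2$ and $\|\nabla^2F(z)-\nabla^2F(0)\|\le a/2$ for $|z|\le3\sqrt Nh$. Let $A\ge a$ bound $\|\nabla^2F\|$ there. By Cauchy's estimates, $h$ and $A$ depend only on $N,r,M,a$. For real $x,y$ with $|x|\le h$ and $y\in[-2h,2h]^N$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\tfrac a4|x|^2\le F(x)\le\tfrac A2|x|^2,\qquad\mathrm{Re}\,F(x+iy)\le F(x)-\tfrac a4|y|^2 .
\end{equation}
Put $b:=ah^2/8$ and $\varepsilon:=\sqrt{b/A}$. We may decrease $\eta$ so that $\eta\le a\varepsilon/8$, and then $\varepsilon\eta\le b/8$. Put $\tau:=\eta/(4A)\le\varepsilon/32$.

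Fix a smooth even function $0\le\chi\le1$, equal to $1$ on $[-h,h]^N$ and supported in $[-2h,2h]^N$. For real $s$ with $|s|\le\varepsilon$, define
\[
g_s(v):=\Bigl(\frac n{2\pi}\Bigr)^N\int\chi(y)\,e^{nF(s+iy)-in\ip yv}\,dy\qquad(v\in\bR^N).
\]
This is a real Schwartz function, and $\int g_s=e^{nF(s)}$ by Fourier inversion.

\begin{lemma}\label{lem:shift}
Let $|s|,|s'|\le\varepsilon$, and let $\Pi$ be the axis-parallel box with opposite corners $s,s'$. Then, for all $v\in\bR^N$,
\[
\bigl|g_s(v)-e^{-n\ip{s'-s}v}g_{s'}(v)\bigr|\le Cn^Ne^{-bn}\max_{x\in\Pi}e^{-n\ip{x-s}v}.
\]
\end{lemma}
\begin{proof}
Both terms are integrals of $(n/2\pi)^N\chi(y)\exp(nF(z)-n(z-s)^Tv)$, along $z=s+iy$ and $z=s'+iy$ respectively. On the cube $[-h,h]^N$, where $\chi=1$, we move one coordinate at a time by Cauchy's theorem. The difference then consists of the integrals over the sides of these contours and over the part of the support of $\chi$ outside the cube. At all such points, $z=x+iy$ with $x\in\Pi$ and $|y|\ge h$. Since $|x|^2\le2\varepsilon^2\le h^2$, \eqref{eq:taylor} gives $\mathrm{Re}\,F(z)\le A\varepsilon^2-ah^2/4=-b$.
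\end{proof}

\begin{lemma}\label{lem:positive}
For large $n$, we have $g_0(v)>0$ whenever $|v|\le\eta$.
\end{lemma}
\begin{proof}
The function $F(x)-\ip xv$ vanishes at $0$, and by \eqref{eq:taylor} it is positive on $|x|=\varepsilon$. Hence $\nabla F(x)=v$ for some real $x$ with $|x|<\varepsilon$. By Lemma \ref{lem:shift},
\[
g_0(v)=e^{-n\ip xv}g_x(v)+O(n^Ne^{-7bn/8}).
\]
Substitute $y=u/\sqrt n$ in $g_x(v)$ and take out the factor $e^{nF(x)}$. The integrand is then bounded by $e^{-a|u|^2/4}$. On bounded sets of $u$, it differs from $e^{-u^T\nabla^2F(x)u/2}$ by $O(n^{-1/2})$. Therefore, uniformly in $v$ and $F$,
\[
e^{-n\ip xv}g_x(v)=e^{n(F(x)-\ip xv)}\Bigl(\frac n{2\pi}\Bigr)^{N/2}\bigl((\det\nabla^2F(x))^{-1/2}+o(1)\bigr).
\]
Since $F(x)-\ip xv\ge-b/8$ and $\det\nabla^2F(x)\le A^N$, this term is positive and dominates the error.
\end{proof}

\begin{lemma}\label{lem:tail}
For $|s|\le\tau$, we have $\int_{|v|>\eta}|g_s(v)|\,dv\le Ce^{-cn}$.
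\end{lemma}
\begin{proof}
Let $|v|>\eta$ and $s':=s+\tau v/|v|$. Then $\ip{x-s}v\ge0$ on $\Pi$, and $|g_{s'}|\le Cn^Ne^{nF(s')}$ with $F(s')\le2A\tau^2=\tau\eta/2\le b$. Lemma \ref{lem:shift} gives
\[
|g_s(v)|\le Cn^Ne^{-n\tau\eta/2}.
\]
On the other hand, integrating by parts $2N+2$ times and using $F(s)\le\tau\eta/8$, we get
\[
|g_s(v)|\le Cn^Ne^{n\tau\eta/8}|v|^{-2N-2}.
\]
The geometric mean of the two bounds is $Cn^Ne^{-3n\tau\eta/16}|v|^{-N-1}$. Integrating it proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:saddle}]
For $|s|\le\tau$ and $|v|\le\eta$, Lemma \ref{lem:shift} with $s'=0$ gives $e^{n\ip sv}g_0(v)=g_s(v)+O(n^Ne^{-7bn/8})$. Together with Lemma \ref{lem:tail}, this shows
\[
\int_{|v|\le\eta}e^{n\ip sv}g_0(v)\,dv=e^{nF(s)}+O(e^{-cn})=e^{nF(s)}\bigl(1+O(e^{-cn})\bigr),
\]
where we used $F(s)\ge0$. By Lemma \ref{lem:positive} and the case $s=0$, the measure $1_{\{|v|\le\eta\}}g_0(v)\,dv$ is positive and has mass $1+O(e^{-cn})$. Its normalization is the required $\mu$.
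\end{proof}

\subsection{From characteristic functions to total variation}

For a function $f$ on $\bR^m$, put $\|f\|_*:=\|(1+|x|)^mf\|_{L^2}$. Then $\|f\|_{L^1}\le C\|f\|_*$. By Plancherel's theorem, $\|f\|_*$ is equivalent to the Sobolev norm $\|\hat f\|_{H^m}$.

\begin{lemma}\label{lem:smooth}
Let $S$ be $(n,a)$-regular and $0<b<a$. Suppose that $\|f\|_*\le1/b$, that $|\hat f(t)|\le e^{-b|t|^2}$ on $\bR^m$, and that $|\hat f(t)-e^{n\Lambda(t/\sqrt n)}|\le e^{-bn}/b$ for $|t|\le b\sqrt n$. Then $\|P_S-f\,dx\|\le Ce^{-cn}$, with constants depending only on $a,b,m$.
\end{lemma}
\begin{proof}
We may assume that $n$ is large. Take $P'$ from (R2). For $|t|\le b\sqrt n$, we have $|\widehat{P'}-\hat f|\le Ce^{-cn}$. On the complement, both $\widehat{P'}$ and $\hat f$ have exponentially small $L^2$-norm. Hence $P'$ has a density $p$ with $\|p-f\|_{L^2}\le\varepsilon:=Ce^{-cn}$. Splitting at $|x|=R$ and using the inequalities of Cauchy--Schwarz and Chebyshev, we get
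\[
\|p-f\|_{L^1}\le CR^{m/2}\varepsilon+CR^{-2}+CR^{-m/2}.
\]
Take $R=\varepsilon^{-1/m}$, and recall that $\|P_S-P'\|\le e^{-an}/a$.
\end{proof}

\begin{lemma}\label{lem:cutoff}
For $0<a<1$, there are $\rho>0$ and a smooth even function $0\le\chi\le1$, equal to $1$ on $|u|\le\rho$ and supported in $|u|\le2\rho<a$, with the following property. Let $\Lambda$ be even and holomorphic on $|u|<a$, with $|\Lambda|\le1/a$ and $\Lambda(u)=-\frac12u^T\Sigma u+O(|u|^4)$, where $\Sigma$ is complex symmetric and $\mathrm{Re}\,\Sigma\succeq aI$. Define $f_\Lambda$ and $\gamma_\Sigma$ by
\[
\widehat{f_\Lambda}(t)=\chi(t/\sqrt n)\,e^{n\Lambda(t/\sqrt n)},\qquad\widehat{\gamma_\Sigma}(t)=e^{-t^T\Sigma t/2}.
\]
Then, for large $n$ and with constants depending only on $a$ and $m$,
\[
|\widehat{f_\Lambda}(t)|\le e^{-a|t|^2/4},\qquad\|f_\Lambda\|_*\le C,\qquad\|f_\Lambda-\gamma_\Sigma\|_*\le C/n .
\]
\end{lemma}
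\begin{proof}
For small $\rho$ and complex $t$ with $|t|\le3\rho\sqrt n$, we have
\[
|n\Lambda(t/\sqrt n)+t^T\Sigma t/2|\le C|t|^4/n\le a|t|^2/4 .
\]
This gives the first bound. If also $|\mathrm{Im}\,t|\le1$, it gives $|e^{n\Lambda(t/\sqrt n)}-e^{-t^T\Sigma t/2}|\le Cn^{-1}e^{-c|t|^2}$. By Cauchy's estimates, a bound of the same form holds for the derivatives up to order $m$ at real points with $|t|\le2\rho\sqrt n$. The cutoff changes $\widehat{\gamma_\Sigma}$ by $O(e^{-cn})$ in $H^m$. This proves the third bound, and the second follows from $\|\gamma_\Sigma\|_*\le C$.
\end{proof}

\subsection{A non-vanishing lemma}

To verify (R1) for a deep network, we must take logarithms of expectations of complex exponentials. The next lemma shows that they do not vanish. We use Cauchy's estimates for holomorphic maps between Banach spaces, and the polarization inequality: the symmetric $j$-linear form of a homogeneous polynomial $A$ of degree $j$ has norm at most $(j^j/j!)\|A\|\le e^j\|A\|$. See \cite{Mujica86} for both.

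\begin{lemma}\label{lem:zero}
For any $B,r>0$ there are $\varepsilon,c_0,d_*>0$ with the following property. Let $\cH$ be a separable complex Hilbert space. Let $\nu^*$ be a probability measure with mean $p^*$, and $\nu$ a complex measure of total mass one. Suppose that both are carried by $\{\xi\in\cH\mid\|\xi\|\le B\}$ and that $\|\nu-\nu^*\|\le\varepsilon$. For $d\ge d_*$, put
\[
\bar\xi:=\frac1d\sum_{i=1}^d\xi_i,\qquad D:=\{(\xi_i)\in\cH^d\mid\|\bar\xi-p^*\|\le r/8\}.
\]
\begin{itemize}
\item[(1)] We have $|\nu|^{\otimes d}(D^c)\le e^{-c_0d}$.
\item[(2)] If $f$ is holomorphic on $\|p-p^*\|<r$ with $|f|\le\varepsilon$, then $\int_De^{d\,f(\bar\xi)}\,\nu^{\otimes d}\ne0$.
\end{itemize}
\end{lemma}
\begin{proof}
The constants below depend only on $B$ and $r$, and $\varepsilon$ is chosen last.

The probability measure $|\nu|/\|\nu\|$ has mean $p^*+O(\varepsilon)$. Under its $d$-th power, the expected distance from $\bar\xi$ to this mean is at most $B/\sqrt d$. By the bounded differences inequality, $D^c$ has probability at most $e^{-2c_0d}$ for small $\varepsilon$ and large $d$. Since $\|\nu\|^d\le e^{\varepsilon d}$, claim (1) follows.

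For claim (2), we first remove the linear part of $f$ by tilting $\nu$. If $\|p-p^*\|<r/2$, the derivative $f'(p)$ is a linear functional of norm $O(\varepsilon)$. Thus the measure $e^{f'(p)\xi}\nu(d\xi)$, normalized to have mass one, is within $O(\varepsilon)$ of $\nu^*$. Its mean $\Psi(p)$ is holomorphic in $p$ and satisfies $\|\Psi(p)-p^*\|\le C\varepsilon$. By Cauchy's estimates, $\Psi$ is a contraction of the closed ball of radius $r/8$ about $p^*$. Let $p$ be its fixed point and $\tilde\nu$ the corresponding measure, which has mean $p$. Put
\[
g(y):=f(p+y)-f(p)-f'(p)y .
\]
Then $|g(y)|\le C\varepsilon\|y\|^2$ for $\|y\|\le r/2$. The integral in claim (2) is a non-zero multiple of
\[
Z:=\int_De^{d\,g(\bar\xi-p)}\,\tilde\nu^{\otimes d}.
\]

Expand $e^{d\,g}=1+\sum_{j\ge2}A_j$ into homogeneous polynomials. Cauchy's estimates give
\begin{equation}\label{eq:Aj}
\|A_j\|\le R^{-j}e^{C\varepsilon dR^2}\qquad(0<R\le r/2).
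\end{equation}
By multilinearity, $A_j(\bar\xi-p)$ is $d^{-j}$ times a sum over sequences $(i_1,\dots,i_j)$. A term in which some index occurs exactly once has integral zero, because $\tilde\nu$ has mean $p$. The other sequences contain at most $l:=\lfloor j/2\rfloor$ distinct indices. For $2\le j\le d$, their number is at most $\binom dl l^j\le(ejd/2)^{j/2}$. By polarization and $\|\tilde\nu\|\le2$, each has integral at most $C^j\|A_j\|$ in modulus; here the variables that do not occur integrate to one. Hence
\[
\Bigl|\int A_j(\bar\xi-p)\,\tilde\nu^{\otimes d}\Bigr|\le\|A_j\|\bigl(C_1\sqrt{j/d}\bigr)^j .
\]
Let $J:=\lfloor\gamma d\rfloor$ for a small $\gamma>0$. For $j\le J$ we may take $R=8C_1\sqrt{j/d}$ in \eqref{eq:Aj}. The right-hand side is then at most $(e^{C\varepsilon}/8)^j\le4^{-j}$. Thus the integral over $\cH^d$ of $T:=1+\sum_{j=2}^JA_j(\bar\xi-p)$ is within $1/12$ of $1$.

It remains to compare this integral with $Z$. We use \eqref{eq:Aj} with $R=r/2$. On $D$ we have $\|\bar\xi-p\|\le r/4$, so $|e^{d\,g(\bar\xi-p)}-T|\le e^{C\varepsilon d}2^{-J}$. On the whole support, $|T|\le e^{C\varepsilon d}C_2^{J+1}$. Using $\|\tilde\nu\|^d\le e^{C\varepsilon d}$ and claim (1) for $\tilde\nu$, we obtain
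\[
\Bigl|Z-\int T\,\tilde\nu^{\otimes d}\Bigr|\le e^{C\varepsilon d}\bigl(2^{-J}+C_2^{J+1}e^{-c_0d}\bigr).
\]
Choose $\gamma$ with $\gamma\log C_2<c_0/2$, and then $\varepsilon$ so small that this bound tends to zero. Then $Z\ne0$ for large $d$.
\end{proof}

\subsection{Regularity of deep networks}

\begin{proposition}\label{prop:deep}
In the setting of Theorem \ref{thm:bounded}, there is $a>0$ such that $S$ is $(n,a)$-regular for all large $n$. Moreover, $\kappa=n\kappa_4(S)+o(1)$ and $\Cov(S)=K_L+o(1)$, uniformly over the permitted widths.
\end{proposition}
\begin{proof}
We describe each layer by its empirical moments, extend the transition between layers holomorphically in these moments, and then integrate out one layer at a time.

\medskip
\noindent\textit{Step 1: empirical moments.}
Let $|\sigma|\le B$. Let $\cH$ be the complex $\ell^2$-space indexed by the multi-indices $\alpha$ in $m$ variables of even order $|\alpha|\ge2$. The map $\xi(x):=((x/2B)^\alpha)_\alpha$ from $[-B,B]^m$ to $\cH$ is bounded. Put
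\[
M_\ell:=\frac1{d_\ell}\sum_{i=1}^{d_\ell}\xi(X_i^{(\ell)})\qquad(1\le\ell\le L).
\]
For small $u$ we have $\log\phi_w(u^Tx)=\sum_\alpha c_\alpha u^\alpha x^\alpha$, where the $c_\alpha$ are real and $|c_\alpha|\le C^{|\alpha|}$. For $p\in\cH$, define
\[
\Lambda_p(u):=\sum_\alpha c_\alpha(2Bu)^\alpha p_\alpha=-\tfrac12u^T\Sigma_pu+O(\|p\||u|^4).
\]
This function is linear in $p$, and it is even and holomorphic in $u$ on a fixed ball. Note that $\Sigma_{\xi(x)}=xx^T$. Given $\cF_\ell$, the sum $Z_\ell:=d_\ell^{-1/2}\sum_iw_iX_i^{(\ell)}$ with fresh weights $w_i$ has characteristic function
\begin{equation}\label{eq:cond}
\exp\bigl(d_\ell\Lambda_{M_\ell}(t/\sqrt{d_\ell})\bigr)\qquad(|t|<c\sqrt{d_\ell}).
\end{equation}
Let $\nu_1^*$ be the law of $\xi(X_1^{(1)})$, and $\nu^*_{\ell+1}$ the law of $\xi(\sigma(G_\ell+\beta_\ell b))$. Let $p_\ell$ be the mean of $\nu_\ell^*$. Then $\Sigma_{p_\ell}=K_\ell$.

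\medskip
\noindent\textit{Step 2: the transition between layers.}
Let $1\le\ell<L$. Since $K_\ell$ is positive definite, Lemma \ref{lem:cutoff}, with $d_\ell$ in place of $n$, applies to $\Lambda_p$ uniformly for $p$ in a fixed ball about $p_\ell$. Let $\nu_{\ell,p}$ be the image of the complex measure $f_{\Lambda_p}(z)\,dz\otimes P_w(db)$ under $(z,b)\mapsto\xi(\sigma(z+\beta_\ell b))$. It has mass one, and it is real for real $p$. On a smaller fixed ball about $p_\ell$, the following hold.
\begin{itemize}
\item[(a)] The map $p\mapsto\nu_{\ell,p}$ is holomorphic, and $\|\nu_{\ell,p}-\nu^*_{\ell+1}\|\le C(\|p-p_\ell\|+1/n)$.
\item[(b)] If $M_\ell$ lies in this ball, then given $\cF_\ell$, the $\xi(X_j^{(\ell+1)})$ are i.i.d.\ with a law within $Ce^{-cn}$ of $\nu_{\ell,M_\ell}$.
\end{itemize}
Indeed, $p\mapsto\widehat{f_{\Lambda_p}}$ is holomorphic with values in $H^m$, and it is bounded uniformly in $n$. So $p\mapsto f_{\Lambda_p}$ is holomorphic and, by Cauchy's estimates, uniformly Lipschitz with values in $L^1$. At $p=p_\ell$ it is within $C/n$ of the density of $G_\ell$. This gives (a). By \eqref{eq:cond} and Lemma \ref{lem:R2}, $Z_\ell$ is conditionally $(d_\ell,c)$-regular, and Lemma \ref{lem:smooth} gives (b). For $\ell=0$ we put $M_0=p_0=0$ and $\nu_{0,p}=\nu_1^*$, so that (a) and (b) are trivial.

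By (a), (b), Lemma \ref{lem:zero} (1) and induction on $\ell$, for every $\eta>0$ the event $\{\|M_\ell-p_\ell\|>\eta\}$ has exponentially small probability. Take $\ell=L$. Since $\Sigma_{M_L}=n^{-1}\sum_iX_i^{(L)}(X_i^{(L)})^T$, we obtain $\Cov(S)=\bE[\Sigma_{M_L}]=K_L+o(1)$, and Lemma \ref{lem:R2} gives (R2).

\medskip
\noindent\textit{Step 3: backward induction.}
We claim that for each $\ell=L,\dots,0$ there are $r>0$, independent of $n$, and a holomorphic function $F_\ell(u,p)$ on $\{|u|<r,\ \|p-p_\ell\|<r\}$ with the following properties. It is even in $u$, real at real points, and satisfies $|F_\ell(u,p)|\le C|u|$. For real $u$ with $|u|<r$,
\begin{equation}\label{eq:ind}
\bigl|\bE[e^{i\sqrt n\ip uS}\mid\cF_\ell]-e^{nF_\ell(u,M_\ell)}\bigr|\le Ce^{-cn}\quad\text{on }\{\|M_\ell-p_\ell\|<r\}.
\end{equation}
By \eqref{eq:cond}, we can take $F_L(u,p)=\Lambda_p(u)$.

Suppose that the claim holds for $\ell+1$ with radius $r$. Put $d:=d_{\ell+1}$ and $D:=\{\|\bar\xi-p_{\ell+1}\|\le r/8\}$, and define
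\[
U(u,p):=\int_De^{nF_{\ell+1}(u,\bar\xi)}\,\nu_{\ell,p}^{\otimes d}\qquad(|u|<r',\ \|p-p_\ell\|<r').
\]
This function is holomorphic, even in $u$, and real at real points. If $r'$ is small and $n$ is large, then by (a) and $n/d\le A$, Lemma \ref{lem:zero} applies to $\nu_{\ell,p}$ and $f=(n/d)F_{\ell+1}(u,\cdot)$. Hence $U$ has no zeros, and $U(0,p)=1+O(e^{-cn})$. Also $|U|\le e^{Cn}$. The domain is convex, so we can define
\[
F_\ell(u,p):=\frac1n\log\frac{U(u,p)}{U(0,p)},
\]
with the branch that vanishes at $u=0$. It is even in $u$ and real at real points, and $\mathrm{Re}\,F_\ell\le C$. The Borel--Carath\'eodory inequality on complex lines through $u=0$ gives $|F_\ell(u,p)|\le C|u|$ for $|u|<r'/2$.

Now let $u$ be real with $|u|<r'$, and let $\|M_\ell-p_\ell\|<r'$. By (a), (b) and Lemma \ref{lem:zero} (1), the event $E:=\{\|M_{\ell+1}-p_{\ell+1}\|\le r/8\}$ has conditional probability $1-O(e^{-cn})$. The induction hypothesis, followed by (b) for each of the $d$ neurons, gives
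\begin{align*}
\bE[e^{i\sqrt n\ip uS}\mid\cF_\ell]&=\bE\bigl[1_E\,e^{nF_{\ell+1}(u,M_{\ell+1})}\mid\cF_\ell\bigr]+O(e^{-cn})\\
&=U(u,M_\ell)+O\bigl(ne^{Cnr'-cn}\bigr).
\end{align*}
The constants in the last exponent do not depend on $r'$, so the error is exponentially small if $r'$ is small enough. In particular, $|U(u,M_\ell)|\le2$, and division by $U(0,M_\ell)$ costs another $O(e^{-cn})$. This proves the claim for $\ell$, with radius $r'/2$.

\medskip
\noindent\textit{Step 4: the coefficients.}
Put $\Lambda(u):=F_0(u,0)$, and define $\Sigma$ and $\kappa$ by its Taylor expansion as in (R1). By \eqref{eq:ind}, the functions $\phi_S(t)$ and $e^{n\Lambda(t/\sqrt n)}$ differ by $O(e^{-cn})$ for $|t|<r\sqrt n$. Both have bounded derivatives up to order five on $|t|\le1$. For the first function this follows from $\bE[|S|^5]\le C$, and for the second from $\Lambda(u)=O(|u|^2)$ and Cauchy's estimates.

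Hence their Taylor polynomials of degree four differ by $O(e^{-cn}+h^5)$ on $|t|\le h$. Taking $h=e^{-cn/5}$, we see that their coefficients differ by $O(e^{-cn/5})$. The same holds for their logarithms, so
\[
\Sigma=\Cov(S)+o(1)=K_L+o(1),\qquad\kappa=n\kappa_4(S)+o(1).
\]
In particular, $\Sigma\succeq aI$ for a fixed $a>0$, and (R1) holds. This completes the proof.
\end{proof}

\end{document}
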